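\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Rem}[Th]{Remark}
\newtheorem{Ex}[Th]{Example}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Car}{\mathcal{C}_{ar}}
\newcommand{\Cev}{\mathcal{C}_{ev}}
\newcommand{\wcc}{\xrightarrow{\mathrm{wcc}}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[Identifying copulas from finitely many conditional distributions]{On identifying bivariate Archimedean and Extreme Value copulas from finitely many conditional distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Archimedean copula, Extreme Value copula, Markov kernel, weak conditional convergence, identifiability, delay equation}

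\begin{abstract}
Weak conditional convergence of copulas requires almost all conditional distributions to converge. We ask how few of them have to be checked. For Archimedean copulas two are enough under a convexity assumption: if $C$ has a strictly convex generator, $0<a<b<1$ and $C(a,b)>0$, then no other Archimedean copula has the same conditional distributions at $a$ and $b$, and every sequence of Archimedean copulas whose conditional distributions at these two points converge to those of $C$ converges weakly conditional to $C$. No differentiability is needed, and neither strict convexity nor the condition $C(a,b)>0$ can be omitted. A single conditional distribution never identifies a strict Archimedean copula, whereas it always identifies an Extreme Value copula within its class. If the generator in addition has a continuous, positive second derivative, then the two-point identification is Lipschitz stable on compact subsets of $\{0<C<1\}$, so that on these sets $C$ can be estimated at rate $n^{-1/2}$ from responses observed at only two values of the covariate.
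\end{abstract}

\maketitle

\section{Introduction}

Suppose that $(X,Y)$ is distributed according to a copula $C$ and write $K_C(x,\cdot)$ for the conditional distribution of $Y$ given $X=x$. Kasper, Fuchs and Trutschnig \cite{KFT} call a sequence $(C_n)_{n\in\mathbb N}$ weakly conditional convergent to $C$ if $K_{C_n}(x,\cdot)\to K_C(x,\cdot)$ weakly for almost every $x$. They proved that for Archimedean and for Extreme Value copulas this is equivalent to uniform convergence. The equivalence has since been extended to multivariate Archimedean copulas \cite{Kasper,KDT} and to bivariate Archimax copulas \cite{DT}.

Two features of \cite{KFT} suggest a further question. First, both classes come with a distinguished version of $K_C$, so that $K_C(x,\cdot)$ is meaningful for each individual $x\in(0,1)$. Second, a member of either class is described by one univariate function, and so is one conditional distribution. Can `almost every $x$' be replaced by finitely many points, and if so, by how many?

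Counting functions suggests that one point should do. For Extreme Value copulas this is true (Theorem \ref{th:ev}). For strict Archimedean copulas it is never true: we characterize the measures that occur as $K_C(b,\cdot)$ and show that each of them belongs to uncountably many copulas (Theorem \ref{th:one}). Our main result, Theorem \ref{th:main}, says that a second point removes the whole ambiguity, provided that the generator of $C$ is strictly convex on a certain interval and the two points satisfy $C(a,b)>0$. In this case weak convergence at $a$ and $b$ forces weak conditional convergence of any sequence of Archimedean copulas. For the Gumbel, Frank and Joe families, for Clayton copulas with positive parameter and for the product copula $\Pi$, every pair of distinct points will do. In particular, an Archimedean copula with two uniform conditional distributions equals $\Pi$, while one with a single uniform conditional distribution need not. Both assumptions matter. Without strict convexity even all conditional distributions with $x\in[a,b]$ may be insufficient (Example \ref{ex:flat}), and $\{a,b\}$ identifies all Archimedean copulas with strictly convex generator if and only if $a+b\ge1$ (Corollary \ref{cor:sum}).

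Identification of Archimedean copulas from partial information has a long history. The Kendall distribution function determines a bivariate Archimedean copula \cite{GR} and characterizes convergence \cite{CS}; for higher dimensions see \cite{Dietrich}. Uniqueness given the values of an associative function on sections or diagonal segments is studied in \cite{AFS,DF}. Identification in competing risks models is treated in \cite{SJV} and, with a covariate acting on one of the margins, in \cite{Tedesco}. Closest to our question are the formulas that recover the generator $\varphi$ from partial derivatives of $C$, notably the classical identity $\partial_1C(x,y)/\partial_2C(x,y)=\varphi'(x)/\varphi'(y)$, see \cite{GM,NPS}. In the language of conditional distributions these formulas use $K_C(x,\cdot)$ for infinitely many $x$, as do the convergence theorems quoted above. To the best of our knowledge the case of finitely many $x$ has not been considered. Its difficulty is that $K_C(x,[0,y])=\varphi'(x)/\varphi'(C(x,y))$ contains the unknown function $\varphi'$ at the unknown point $C(x,y)$. We read this relation as a nonlinear delay differential equation for the inverse generator and show that two such equations have essentially one common solution.

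The paper proceeds as follows. Section 2 fixes notation and recalls the results we rely on. Section 3 introduces identifying sets and contains two negative results. Section 4 proves the two-point theorem in several steps and examines its assumption $C(a,b)>0$. Section 5 treats Extreme Value copulas. Section 6 establishes Lipschitz stability for smooth generators and applies it to estimation.

\section{Notation and preliminaries}

We write $\lambda$ for the Lebesgue measure, $D^+$ and $D^-$ for one-sided derivatives and $f(t\pm)$ for one-sided limits. A Markov kernel $K_C$ of a bivariate copula $C$ is characterized by $C(x,y)=\int_0^xK_C(v,[0,y])\dd v$. Weak conditional convergence is denoted by $C_n\wcc C$. By dominated convergence it implies convergence in the metric
\[
D_1(C,\tilde C)=\int_0^1\!\!\int_0^1|K_C(x,[0,y])-K_{\tilde C}(x,[0,y])|\dd x\dd y
\]
from \cite{Tru}, as well as convergence of the dependence measures $\zeta_1(C)=3D_1(C,\Pi)$ from \cite{Tru} and $\xi(C)=6\int_0^1\!\int_0^1K_C(x,[0,y])^2\dd x\dd y-2$ from \cite{Chatterjee,DSS}. For background on copulas see \cite{Nelsen}.

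A \emph{generator} is a continuous, convex, strictly decreasing function $\varphi:[0,1]\to[0,\infty]$ with $\varphi(1)=0$. We put $T=\varphi(0)$ and let $\psi$ denote the pseudo-inverse, which equals $\varphi^{-1}$ on $[0,T)$ and $0$ on $[T,\infty]$. The copulas $C(x,y)=\psi(\varphi(x)+\varphi(y))$ form the Archimedean class $\Car$, and $C$ is \emph{strict} if $T=\infty$. The copula determines $\varphi$ up to a positive factor, which we choose as convenient. The function
\[
g:=-D^+\psi
\]
is non-increasing and right-continuous on $(0,\infty)$, and $g(t)>0$ if and only if $t<T$. For a sequence $C_n$ we write $\varphi_n,\psi_n,g_n$. The Markov kernel used in \cite{FST,KFT} is
\begin{equation}\label{eq:kernel}
K_C(x,[0,y])=\frac{g\big((\varphi(x)+\varphi(y))-\big)}{g(\varphi(x)-)},\qquad x\in(0,1),\ y\in[0,1],
\end{equation}
where $g(\infty-)=0$. In terms of the left-continuous distribution functions
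\[
G^x_C(y):=K_C(x,[0,y))
\]
it takes the form
\begin{equation}\label{eq:delay}
g(\varphi(x)+t)=g(\varphi(x)-)\,G^x_C(\psi(t)),\qquad t\ge0 .
\end{equation}
For given $G^x_C$ this is a differential equation for $\psi$ with delay $\varphi(x)$. Neither the coefficient $g(\varphi(x)-)$ nor the initial function, the restriction of $\psi$ to $[0,\varphi(x)]$, is part of the data.

The class $\Cev$ of Extreme Value copulas consists of the copulas $C(x,y)=(xy)^{A(\log x/\log(xy))}$, where $A:[0,1]\to[0,1]$ is convex and $\max\{w,1-w\}\le A(w)\le1$. We work with the convex function $B(t)=(1+t)A(\frac1{1+t})$, $t\ge0$, which satisfies $\max\{1,t\}\le B(t)\le1+t$ and $C(x,x^t)=x^{B(t)}$. The Markov kernel used in \cite{KFT} then reads
\begin{equation}\label{eq:evkernel}
K_C(x,[0,x^t])=x^{B(t)-1}\big(B(t)-tD^-B(t)\big),\qquad x\in(0,1),\ t>0 .
\end{equation}

From now on $K_C$ always denotes the version (\ref{eq:kernel}) or (\ref{eq:evkernel}). This choice is intrinsic: in both cases $x\mapsto K_C(x,\cdot)$ is weakly right-continuous on $(0,1)$, and a copula has at most one version with this property. We will use the following result.

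\begin{Th}[{\cite[Theorems 4.2 and 5.1, Lemma 5.3, proofs of Lemmas 4.6 and 4.8]{KFT}}]\label{th:KFT}
Let $C,C_1,C_2,\ldots$ all belong to $\Car$ or all belong to $\Cev$. Then uniform convergence, $D_1$-convergence and weak conditional convergence of $C_n$ to $C$ are equivalent.
\begin{enumerate}
\item[(i)] In $\Car$ they are also equivalent to $\varphi_n/\varphi_n(\frac12)\to\varphi/\varphi(\frac12)$ on $(0,1]$, and they imply $K_{C_n}(x,\cdot)\to K_C(x,\cdot)$ weakly for every $x\in(0,1)$ at which $\varphi$ is differentiable.
\item[(ii)] In $\Cev$ they imply $K_{C_n}(x,\cdot)\to K_C(x,\cdot)$ weakly for every $x\in(0,1)$.
\end{enumerate}
\end{Th}

Finally we recall some facts on convex functions on an open interval (\cite[Theorems 10.8, 10.9 and 24.5]{Rock}). A bounded sequence of such functions has a pointwise convergent subsequence. If $u_n\to u$ pointwise, then the convergence is locally uniform, and $t_n\to t$ within the interval implies
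\begin{equation}\label{eq:convex}
D^-u(t)\le\liminf_{n\to\infty}D^-u_n(t_n)\le\limsup_{n\to\infty}D^+u_n(t_n)\le D^+u(t).
\end{equation}

\section{Identifying sets and single conditional distributions}

\begin{Def}
Let $\mathcal F$ be one of the classes $\Car$, $\Cev$. A set $S\subseteq(0,1)$ \emph{identifies} $C\in\mathcal F$ in $\mathcal F$ if $C$ is the only $\tilde C\in\mathcal F$ with $K_{\tilde C}(x,\cdot)=K_C(x,\cdot)$ for all $x\in S$.
\end{Def}

We begin with one-point sets in the strict Archimedean case.

\begin{Th}\label{th:one}
Let $b\in(0,1)$ and let $\nu$ be a probability measure on $[0,1]$ with distribution function $F$. The following assertions are equivalent:
\begin{enumerate}
\item[(a)] $\nu=K_C(b,\cdot)$ for some strict $C\in\Car$,
\item[(b)] there is a constant $M$ such that $0<F(y)\le My$ for all $y\in(0,1]$,
\item[(c)] $\nu=K_C(b,\cdot)$ for uncountably many strict $C\in\Car$.
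\end{enumerate}
If they hold and $\nu$ has support $[0,1]$, then the copulas in (c) can be chosen with strictly convex generators. In particular, no one-point set identifies a strict Archimedean copula in $\Car$.
\end{Th}

\begin{proof}
Assume (a) and normalize $\varphi(b)=1$. By (\ref{eq:kernel}) and monotonicity of $g$,
\[
0<g(1-)F(\psi(t))=g((1+t)-)\le\psi(t)-\psi(1+t)\le\psi(t),\qquad t\ge0,
\]
which gives (b). Since (c) trivially implies (a), it remains to derive (c) from (b).

We have $M\ge1$, so $c:=b(1-b)/M<1-b$. For a parameter $m>1$ define
\begin{equation}\label{eq:initial}
u(t)=b+c(1-t)+(1-b-c)(1-t)^m,\qquad t\in[0,1].
\end{equation}
This function is strictly convex and decreasing, with $u(0)=1$, $u(1)=b$ and $D^-u(1)=-c$. We extend it, one unit interval at a time, by
\[
u(1+t)=b-c\int_0^tF(u(v))\dd v .
\]
Positivity follows from a non-oscillation argument of the kind familiar for delay equations (see \cite{GL}). Suppose that $u$ is positive and strictly decreasing on $[0,j]$ and that $u(j)\ge b\,u(j-1)$, as is the case for $j=1$. Then $u$ is defined and strictly decreasing on $[j,j+1]$, and
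\[
u(j+1)\ge u(j)-cM\,u(j-1)\ge u(j)-(1-b)u(j)=b\,u(j)>0 .
\]
Thus $u$ is positive and strictly decreasing on $[0,\infty)$. Its limit at infinity is $0$, since otherwise the integrand would be bounded away from zero. Right-continuity of $F$ gives
\[
-D^-u(1+t)=cF(u(t)),\qquad t\ge0 .
\]
The right-hand side is non-increasing and starts at $c$. Hence $u$ is convex, and it is strictly convex if $F$ is strictly increasing. So $u$ is the inverse generator of a strict copula $C$, and (\ref{eq:kernel}) shows $K_C(b,\cdot)=\nu$. Because $u(1)=b$ for every $m$, different values of $m$ give different copulas.
\end{proof}

\begin{Ex}
The ambiguity is not caused by a lack of smoothness. The completely monotone function $\psi(t)=\frac12(2^{-t}+4^{-t})$ satisfies $\psi(1)=\frac38$ and $g(1+t)=\frac{\log2}{2}\psi(t)$. The corresponding copula differs from $\Pi$, yet $K_C(\frac38,\cdot)$ is the uniform distribution.
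\end{Ex}

If the generator has an affine piece, then much larger sets can fail.

\begin{Ex}\label{ex:flat}
Let $0<a<b<1$ and $0<c<\min\{\frac a2,1-b\}$. For $m>1$ let $\psi_m$ be given by (\ref{eq:initial}) on $[0,1]$, by $b-c(t-1)$ on $[1,R]$, where $R$ is the point at which this expression equals $\frac a2$, and by $\frac a2e^{-2c(t-R)/a}$ on $[R,\infty)$. These functions induce pairwise different strict Archimedean copulas $C_m$. For $x\in[a,b]$ we have $1\le\varphi_m(x)<R-1$. If $y\ge b$, then (\ref{eq:kernel}) gives $K_{C_m}(x,[0,y])=c/c=1$. If $y<b$, then the denominator in (\ref{eq:kernel}) is $c$ and the numerator involves only the restriction of $\psi_m$ to $[1,\infty)$. Hence $K_{C_m}(x,\cdot)$ does not depend on $m$ for any $x\in[a,b]$. Consequently no compact subset of $(0,1)$ identifies all strict Archimedean copulas.
\end{Ex}

\section{Archimedean copulas}

We now state the main result. Its assumption concerns only $C$; the competing copulas are arbitrary members of $\Car$.

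\begin{Th}\label{th:main}
Let $C$ be an Archimedean copula with generator $\varphi$, let $0<a<b<1$, and suppose that
\begin{equation}\label{eq:A}
C(a,b)>0\quad\text{and}\quad\varphi\text{ is strictly convex on }[C(a,b),b].
\end{equation}
Then $\{a,b\}$ identifies $C$ in $\Car$. Moreover, for $C_1,C_2,\ldots\in\Car$ the first of the following assertions implies the other three:
\begin{enumerate}
\item[(a)] $K_{C_n}(x,\cdot)\to K_C(x,\cdot)$ weakly for $x=a$ and for $x=b$,
\item[(b)] $C_n\to C$ uniformly,
\item[(c)] $D_1(C_n,C)\to0$,
\item[(d)] $C_n\wcc C$.
\end{enumerate}
If $\varphi$ is differentiable at $a$ and $b$, then all four are equivalent.
\end{Th}

For the rest of the paper we write
\[
s=\varphi(b),\qquad r=\varphi(a),\qquad G^x=G^x_C,\qquad G^x_n=G^x_{C_n}.
\]
Then $0<s<r$, and (\ref{eq:A}) says precisely that $g$ is positive and strictly decreasing on $[s,s+r]$.

\begin{Rem}
Condition (\ref{eq:A}) can be read off from one of the two given measures. By (\ref{eq:delay}) it holds if and only if $K_C(b,[0,a))>0$ and the support of $K_C(b,\cdot)$ contains $[a,1]$. For a strict copula with strictly convex generator it holds for all $a<b$.
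\end{Rem}

We prove Theorem \ref{th:main} in three lemmas. As is customary for Abel-type functional equations (see \cite{AFS,DF}), we compare $\psi$ with a competitor $u$ through the change of variables $p=\varphi\circ u$. The two conditional distributions together make $p$ the sum of a linear and a periodic function, and the delay equation adds a sign condition. The first lemma shows that these two properties force linearity. We use the convention $\sgn0=0$.

\begin{Lemma}\label{lem:rigid}
Let $0<\sigma<\tau$, $\delta=\tau-\sigma$ and $k\in\mathbb R$. Let $p:[0,\tau]\to\mathbb R$ be continuous with $p(0)=0$, Lipschitz continuous on $[\sigma,\tau]$ and right-differentiable at every point of $[\sigma,\tau)$. Suppose that
\begin{enumerate}
\item[(i)] $p(t+\delta)-p(t)$ is constant for $t\in[0,\sigma]$,
\item[(ii)] $\sgn\big(D^+p(t)-k\big)=\sgn\big(p(t)-p(t-\sigma)-p(\sigma)\big)$ for every $t\in[\sigma,\tau)$.
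\end{enumerate}
Then $p(t)=kt$ for all $t\in[0,\tau]$.
\end{Lemma}

\begin{proof}
By (i) we can write $p(t)=mt+q(t)$ with $m=p(\delta)/\delta$ and a continuous $\delta$-periodic function $q:\mathbb R\to\mathbb R$, and we extend $p$ to $\mathbb R$ by this formula. Since $[\sigma,\tau)$ is a full period, the extension is Lipschitz continuous and everywhere right-differentiable. The functions
\[
w(t)=D^+p(t)-k,\qquad E(t)=p(t)-p(t-\sigma)-p(\sigma)=q(t)-q(t-\sigma)-q(\sigma)
\]
are $\delta$-periodic, $E(\sigma)=0$, and for every $t\in\mathbb R$
\begin{equation}\label{eq:sign}
\sgn w(t)=\sgn E(t),\qquad D^+E(t)=w(t)-w(t-\sigma).
\end{equation}
It suffices to show $E\equiv0$, because then $w\equiv0$.

We first show that $E$ does not change sign. Consider the open set $P=\{E>0\}$ on the circle $\mathbb R/\delta\mathbb Z$. The Lipschitz function $\max\{E,0\}$ has derivative $\mathbf 1_PD^+E$ almost everywhere, and this derivative integrates to zero over the circle. Hence $\int_Pw\dd\lambda=\int_{P-\sigma}w\dd\lambda$. As $w\le0$ outside $P$, it follows that
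\[
\int_{P\setminus(P-\sigma)}w\dd\lambda=\int_{(P-\sigma)\setminus P}w\dd\lambda\le0 .
\]
But $w>0$ on $P$, so $P\setminus(P-\sigma)$ is a null set. The sets $P$ and $P-\sigma$ have the same measure and therefore coincide up to a null set. This yields
\[
\int_PE\dd\lambda=\int_Pq\dd\lambda-\int_{P-\sigma}q\dd\lambda-q(\sigma)\lambda(P)=-q(\sigma)\lambda(P).
\]
So if $E$ takes a positive value, then $q(\sigma)<0$. The assumptions are invariant under $(p,k)\mapsto(-p,-k)$, so if $E$ takes a negative value, then $q(\sigma)>0$.

Suppose now that $E\not\equiv0$. By the same symmetry we may assume $E\ge0$ and $q(\sigma)<0$. If $E(t)=0$, then $w(t)=0$ and $t$ is a minimum point of $E$, so (\ref{eq:sign}) gives $0\le D^+E(t)=-w(t-\sigma)$. Hence $E(t-\sigma)\le0$, that is, $E(t-\sigma)=0$. Starting from $E(\sigma)=0$ we get $E(-j\sigma)=0$ for all $j\ge0$, and therefore
\[
0=\sum_{j=0}^{n-1}E(-j\sigma)=q(0)-q(-n\sigma)-n\,q(\sigma)
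\]
for every $n\in\mathbb N$. This is impossible, since $q$ is bounded and $q(\sigma)\neq0$.
\end{proof}

The second lemma contains the identification statement. We formulate it for a slightly larger class of functions than inverse generators, so that it also applies to limits.

\begin{Lemma}\label{lem:unique}
Assume (\ref{eq:A}). Let $u:[0,\infty)\to[0,1]$ be continuous, convex and non-increasing, with $u(0)=1$, $u(\sigma)=b$ and $u(\tau)=a$, and put $h=-D^+u$. Suppose that for some constants $\alpha,\beta>0$
\begin{equation}\label{eq:system}
h(\sigma+t)=\beta\,G^b(u(t)),\qquad h(\tau+t)=\alpha\,G^a(u(t)),\qquad t\ge0 .
\end{equation}
Then there is some $k>0$ such that $u(t)=\psi(kt)$ for all $t\ge0$.
\end{Lemma}

\begin{proof}
Clearly $0<\sigma<\tau$; put $\delta=\tau-\sigma$. Since $h(\sigma+\tau)=\beta G^b(a)>0$, the function $p=\varphi\circ u$ is continuous and strictly increasing on $[0,\tau]$, with $p(0)=0$, $p(\sigma)=s$ and $p(\tau)=r$. Put $k=\beta/g(s-)$ and $k'=\alpha/g(r-)$. By (\ref{eq:delay}), the equations (\ref{eq:system}) become
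\begin{equation}\label{eq:system2}
h(\sigma+t)=k\,g(s+p(t)),\qquad h(\tau+t)=k'g(r+p(t)),\qquad t\in[0,\tau].
\end{equation}
Computing $h(\sigma+\tau)$ from both gives $k\,g(s+r)=k'g(s+r)$, so $k=k'$. (This step is the classical identity from the Introduction, used at the single point $(a,b)$.) Computing $h(\tau+t)$ from both gives
\[
g(s+p(t+\delta))=g(r+p(t)),\qquad t\in[0,\sigma].
\]
Both arguments lie in $[s,s+r]$, where $g$ is injective. Hence $p(t+\delta)-p(t)=r-s$, which is condition (i) of Lemma \ref{lem:rigid}.

The function $p$ is Lipschitz continuous on $[\sigma,\tau]$, because $u$ is so on $[\sigma,\tau]$ and $\varphi$ is so on $[a,b]$. The chain rule for one-sided derivatives and (\ref{eq:system2}) give
\[
D^+p(t)=\frac{h(t)}{g(p(t))}=k\,\frac{g\big(p(\sigma)+p(t-\sigma)\big)}{g(p(t))},\qquad t\in[\sigma,\tau).
\]
Again both arguments of $g$ lie in $[s,s+r]$, so strict monotonicity yields condition (ii).

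Lemma \ref{lem:rigid} now shows $u(t)=\psi(kt)$ on $[0,\tau]$, and in particular $k\sigma=s$. By (\ref{eq:system}) and (\ref{eq:delay}), both $f=u$ and $f=\psi(k\,\cdot)$ solve
\[
f(\sigma+t)=b-\beta\int_0^tG^b(f(v))\dd v,\qquad t\ge0 .
\]
They agree on $[0,\sigma]$, hence by induction on $[0,j\sigma]$ for every $j\in\mathbb N$.
\end{proof}

Convergence does not follow from identification by a routine compactness argument, since $\Car$ is not closed (see \cite{CS}). The third lemma shows that the two conditional distributions prevent the generators from degenerating.

\begin{Lemma}\label{lem:compact}
Assume (\ref{eq:A}) and assertion (a) of Theorem \ref{th:main}, and normalize $\varphi_n(a)=1$. Then a subsequence of $(\psi_n)_{n\in\mathbb N}$ converges pointwise on $[0,\infty)$ to a function $u$ that satisfies the assumptions of Lemma \ref{lem:unique} with $\tau=1$.
\end{Lemma}

\begin{proof}
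Put $\sigma_n=\varphi_n(b)\in(0,1)$, $\beta_n=g_n(\sigma_n-)$ and $\alpha_n=g_n(1-)$. By (\ref{eq:delay}),
\begin{equation}\label{eq:systemn}
g_n(\sigma_n+t)=\beta_nG^b_n(\psi_n(t)),\qquad g_n(1+t)=\alpha_nG^a_n(\psi_n(t)),\qquad t\ge0 .
\end{equation}
For $x\in\{a,b\}$ and $y_n\to y$, weak convergence implies $\liminf_nG^x_n(y_n)\ge G^x(y)$, and it implies $G^x_n(y_n)\to G^x(y)$ if $y$ is not an atom of $K_C(x,\cdot)$.

\emph{Step 1: choice of the subsequence.} Let $\gamma=G^b(a)/2>0$. For large $n$, (\ref{eq:systemn}) gives $g_n(\sigma_n+1)\ge\gamma\beta_n$. Monotonicity of $g_n$ then yields
\[
\gamma\beta_n\le\alpha_n\le\int_0^1g_n\dd\lambda\le1,\qquad b-a=\int_{\sigma_n}^1g_n\dd\lambda\le(1-\sigma_n)\beta_n .
\]
Thus $\alpha_n$, $\beta_n$ and $1-\sigma_n$ are bounded away from $0$ and $\infty$. Along a subsequence we have $\alpha_n\to\alpha>0$, $\beta_n\to\beta>0$, $\sigma_n\to\sigma\in[0,1)$, and $\psi_n\to u$ locally uniformly on $(0,\infty)$. Define $u(0):=u(0+)$. Then $u$ is continuous, convex and non-increasing, and $u(1)=a$. For $t>0$ the inequalities $b-\beta_nt\le\psi_n(\sigma_n+t)\le b$ pass to the limit. Hence $u(\sigma)=b$, and $h=-D^+u$ is finite and right-continuous on $[\sigma,\infty)$, even if $\sigma=0$.

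\emph{Step 2: the equations (\ref{eq:system}).} Let $t>0$ be such that $h$ is continuous at $\sigma+t$. By (\ref{eq:convex}) and (\ref{eq:systemn}),
\[
h(\sigma+t)=\lim_{n\to\infty}\beta_nG^b_n(\psi_n(t))\ge\beta\,G^b(u(t)).
\]
Equality holds if $u(t)$ is not an atom of $K_C(b,\cdot)$. It also holds if $h(t)=0$, since then the left-hand side vanishes. As $u$ is injective on $\{h>0\}$, equality holds for all but countably many $t$. Both sides are right-continuous in $t$, so it holds for all $t\ge0$. The second equation is obtained in the same way.

\emph{Step 3: $u(0)=1$.} As $h(\sigma+1)=\beta G^b(a)>0$, the function $p=\varphi\circ u$ is continuous and strictly increasing on $[0,1]$, with $0\le p(0)\le p(\sigma)=s$ and $p(1)=r$. The derivation of (\ref{eq:system2}) and of $k=k'$ did not use $p(0)=0$ or $\sigma>0$, so both remain valid, and $\alpha=k\,g(r-)$. Computing $h(1)$ from the two equations in (\ref{eq:system2}) and using injectivity of $g$ on $[s,s+r]$ we find
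\[
s+p(1-\sigma)=r+p(0)=:t_0\in[r,s+r].
\]
Letting $t\uparrow1-\sigma$ in the first equation gives $h(1-)=k\,g(t_0-)$. On the other hand, (\ref{eq:convex}) gives $\alpha=\lim_ng_n(1-)\le h(1-)$. Hence $g(r-)\le g(t_0-)$. Since $g$ is strictly decreasing on $[r,s+r]$, this forces $t_0=r$. Thus $p(0)=0$, that is, $u(0)=1=\psi_n(0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
If $\tilde C\in\Car$ has the same conditional distributions as $C$ at $a$ and $b$, then by (\ref{eq:delay}) its inverse generator satisfies the assumptions of Lemma \ref{lem:unique}, so $\tilde C=C$.

Assume (a) and normalize $\varphi_n(a)=\varphi(a)=1$. By Lemmas \ref{lem:compact} and \ref{lem:unique}, every subsequence of $(\psi_n)_{n\in\mathbb N}$ has a further subsequence converging pointwise to some $\psi(k\,\cdot)$, and $\psi(k)=a$ forces $k=1$. Hence $\psi_n\to\psi$ pointwise. Since $\psi$ is strictly decreasing on $[0,T)$, it follows that $\varphi_n\to\varphi$ on $(0,1]$. Theorem \ref{th:KFT} now yields (b), (c) and (d), as well as the converse under the differentiability assumption.
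\end{proof}

\begin{Rem}
For Archimedean copulas of dimension $d\ge3$ the function $g$ is convex (see \cite{MN}). As it decreases to $0$, it is strictly decreasing on $(0,T)$, so strict convexity is automatic. Hence, whenever the bivariate margin is positive at $(a,b)$, the conditional distributions of $X_2$ given $X_1=a$ and given $X_1=b$ identify the copula among the $d$-dimensional Archimedean copulas. By the proof above, their weak convergence implies uniform convergence of the copulas and therefore, by \cite[Corollary 4.4]{Kasper}, weak conditional convergence given any number of coordinates.
\end{Rem}

We turn to the condition $C(a,b)>0$, that is, $s+r<T$. In the following family (number 7 in \cite[Table 4.1]{Nelsen}) identification holds above the zero curve and fails everywhere below it. We make no claim for points on the curve. The proof uses a circle rotation in the manner known from the periodicity theorem of Fine and Wilf \cite{FW}.

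\begin{Th}\label{th:sharp}
For $\theta\in(0,1)$ let $C_\theta(x,y)=\max\{\theta xy+(1-\theta)(x+y-1),0\}$ be the Archimedean copula with the strictly convex generator $\varphi(x)=-\log(\theta x+1-\theta)$. If $0<a<b<1$ and $\theta ab+(1-\theta)(a+b-1)<0$, then uncountably many Archimedean copulas with strictly convex generators have the same conditional distributions as $C_\theta$ at $a$ and $b$.
\end{Th}

\begin{proof}
Here $\psi(t)=(e^{-t}-1+\theta)/\theta$ on $[0,T]$, and the assumption means $0<s<r<T<s+r$. Write $\Lambda v=v-v'$ and $Z_0=\{0,s,r,T-r,T-s,T\}$. We first construct a smooth function $v\not\equiv0$ with compact support in $(0,T)\setminus Z_0$ such that
\begin{equation}\label{eq:v}
v(t)=(\Lambda v)(t+\rho)\qquad\text{for }\rho\in\{s,r\}\text{ and }t\in[0,T-\rho].
\end{equation}

Let $\Phi$ be the rotation $t\mapsto t+s \pmod{s+r}$ of $[0,s+r)$, and let $H=(T,s+r)$. Choose $t_{-1}\in H$ outside the countable set $\{0,T\}+s\mathbb Z+r\mathbb Z$ and put $t_j=\Phi(t_{j-1})$ for $j\ge0$. Then $t_0=t_{-1}-r\in(0,T)$. Every point is recurrent under a rotation, so there is a smallest $m\ge0$ with $t_{m+1}\in H$. The set $O=\{t_0,\ldots,t_m\}$ is contained in $(0,T)\setminus Z_0$. Its points are distinct, because $t_i=t_j$ with $0\le i<j\le m$ would give $t_{j-i-1}=t_{-1}\in H$. Define non-negative integers by $n(t_0)=m$ and, for $0\le j<m$,
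\[
n(t_{j+1})=n(t_j)-\sgn(t_{j+1}-t_j).
\]
We have $\Phi(t)=t+s$ for $t\in[0,T-s]$ and $\Phi(t+r)=t$ for $t\in[0,T-r]$, while $t_{-1},t_{m+1}\notin[0,T]$. Therefore, for $\rho\in\{s,r\}$, the map $o\mapsto o+\rho$ is a bijection from $O\cap[0,T-\rho]$ onto $O\cap[\rho,T]$, and $n(o)=n(o+\rho)+1$.

Let $\eta>0$ be less than half the minimal distance between distinct points of $O\cup Z_0$, let $\chi\not\equiv0$ be smooth with support in $(-\eta,\eta)$, and put
\[
v(t)=\sum_{o\in O}(\Lambda^{n(o)}\chi)(t-o).
\]
The bijection above gives (\ref{eq:v}) term by term. The summands have disjoint supports and $\Lambda$ is injective on compactly supported functions, so $v\not\equiv0$.

For small $|\varepsilon|$ the function $\psi_\varepsilon(t)=\psi(t)+\varepsilon e^{-t}v(t)$ is strictly decreasing and strictly convex on $[0,T]$, and it agrees with $\psi$ near $Z_0$ and beyond $T$. It is thus an inverse generator, and since $\psi_\varepsilon(s)=b$, different values of $\varepsilon$ give different copulas. For $\rho\in\{s,r\}$ and $t\in[0,T-\rho)$, (\ref{eq:v}) yields
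\[
\frac{\psi_\varepsilon'(\rho+t)}{\psi_\varepsilon'(\rho)}=e^{-t}+\theta\varepsilon e^{-t}(\Lambda v)(t+\rho)=\theta\psi_\varepsilon(t)+1-\theta .
\]
By (\ref{eq:delay}), the left-continuous conditional distribution function at $\psi(\rho)\in\{a,b\}$ equals $\theta y+1-\theta$ for $y>\psi(T-\rho)$ and $0$ otherwise. It does not depend on $\varepsilon$.
\end{proof}

\begin{Cor}\label{cor:sum}
Let $0<a<b<1$. Then $\{a,b\}$ identifies in $\Car$ every strict Archimedean copula with strictly convex generator. It identifies every Archimedean copula with strictly convex generator, strict or not, if and only if $a+b\ge1$.
\end{Cor}

\begin{proof}
A strict copula satisfies $C(a,b)>0$, so Theorem \ref{th:main} applies. If $T<\infty$ and $a+b\ge1$, then strict convexity gives $\varphi(a)+\varphi(b)<(2-a-b)T\le T$, so again $C(a,b)>0$. If $a+b<1$, then Theorem \ref{th:sharp} applies for small $\theta$.
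\end{proof}

\section{Extreme Value copulas}

For Extreme Value copulas a conditional distribution gives an ordinary differential equation without delay. The equation is singular at the origin, but the missing initial condition can be read off from the data, and one point suffices without any further assumption.

\begin{Th}\label{th:ev}
Let $b\in(0,1)$. Then $\{b\}$ identifies every Extreme Value copula in $\Cev$. Moreover, for $C,C_1,C_2,\ldots\in\Cev$ the following assertions are equivalent:
\begin{enumerate}
\item[(a)] $K_{C_n}(b,\cdot)\to K_C(b,\cdot)$ weakly,
\item[(b)] $C_n\to C$ uniformly,
\item[(c)] $D_1(C_n,C)\to0$,
\item[(d)] $C_n\wcc C$.
\end{enumerate}
\end{Th}

\begin{proof}
Let $C,\tilde C\in\Cev$ correspond to $B,\tilde B$, suppose that $K_C(b,\cdot)=K_{\tilde C}(b,\cdot)$, and put $F(t)=K_C(b,[0,b^t])$. As $t\downarrow0$, convexity gives $B(t)=1+tD^+B(0)+o(t)$ and $D^-B(t)\to D^+B(0)$, so $B(t)-tD^-B(t)=1+o(t)$. By (\ref{eq:evkernel}),
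\[
F(t)=1+t\,D^+B(0)\log b+o(t).
\]
The same holds for $\tilde B$, so $D^+B(0)=D^+\tilde B(0)$. The function $\Delta(t)=(\tilde B(t)-B(t))/t$ therefore satisfies $\Delta(0+)=0$. It is locally Lipschitz continuous on $(0,\infty)$, and (\ref{eq:evkernel}) shows that almost everywhere
\[
\Delta'(t)=-\frac{F(t)}{t^2}\Big(b^{1-\tilde B(t)}-b^{1-B(t)}\Big).
\]
The bracket has the sign of $\Delta(t)$. Hence $\Delta^2$ is non-increasing, so $\Delta\equiv0$ and $\tilde C=C$.

By Theorem \ref{th:KFT}, the assertions (b), (c) and (d) are equivalent and imply (a). Assume (a). The class $\Cev$ is compact with respect to uniform convergence by the Arzel\`a--Ascoli theorem. If $\tilde C$ is the limit of a subsequence, then Theorem \ref{th:KFT}(ii) gives $K_{\tilde C}(b,\cdot)=K_C(b,\cdot)$, so $\tilde C=C$. This proves (b).
\end{proof}

\section{Consequences for estimation from two values of the covariate}

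\subsection{Lipschitz stability}
For $0<a<b<1$ and $C,\tilde C\in\Car$ put
\[
d_{a,b}(\tilde C,C)=\max_{x\in\{a,b\}}\ \sup_{y\in[0,1]}|K_{\tilde C}(x,[0,y])-K_C(x,[0,y])| .
\]
Lemma \ref{lem:rigid} involves only signs, so it also applies to the linearized problem. This leads to a quantitative form of Theorem \ref{th:main}, in which smoothness is again required of $C$ only.

\begin{Th}\label{th:lip}
Let $C\in\Car$ have a generator that is twice continuously differentiable with $\varphi''>0$ on $(0,1)$, and let $0<a<b<1$ satisfy $C(a,b)>0$. For every $\eta\in(0,\frac12)$ there is a constant $M=M(C,a,b,\eta)$ such that for all $\tilde C\in\Car$ and all $(x,y)$ with $\eta\le C(x,y)\le1-\eta$
\begin{align}
|\tilde C(x,y)-C(x,y)|&\le M\,d_{a,b}(\tilde C,C),\label{eq:lip1}\\
|K_{\tilde C}(x,[0,y])-K_C(x,[0,y])|&\le M\,d_{a,b}(\tilde C,C)\qquad\text{if }x\le b.\label{eq:lip2}
\end{align}
\end{Th}

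\begin{proof}
The left-hand sides are at most $1$, and by Theorem \ref{th:main} they vanish if $d_{a,b}(\tilde C,C)=0$. It therefore suffices to take a sequence with $0<\varepsilon_n:=d_{a,b}(C_n,C)\to0$ and to show that the left-hand sides are $O(\varepsilon_n)$. All estimates below hold for large $n$, uniformly on the indicated ranges.

Normalize $\varphi_n(b)=s$. By the proof of Theorem \ref{th:main} we have $\varphi_n\to\varphi$ on $(0,1]$ and $\psi_n\to\psi$, the latter uniformly by monotonicity. In particular $\tau_n:=\varphi_n(a)\to r$ and $\delta_n:=\tau_n-s\to\delta:=r-s$. Fix $R$ with $\max\{s+r,\varphi(\eta)\}<R<T$. On $[0,R]$ put $p_n=\varphi\circ\psi_n$ and $v_n(t)=p_n(t)-t$. Then $v_n\to0$ uniformly, $v_n(0)=v_n(s)=0$ and $p_n(\tau_n)=r$. The function $L=-\log g$ is continuously differentiable on $(0,T)$ with $L'>0$.

\emph{Step 1: perturbed equations.} Put $\kappa_n=\log(g_n(s-)/g(s))$ and $\kappa_n'=\log(g_n(\tau_n-)/g(r))$. We apply (\ref{eq:delay}) to $C_n$, replace $G^x_n$ by $G^x$ with an error of at most $\varepsilon_n$, and apply (\ref{eq:delay}) to $C$. The values of $G^x$ that occur are bounded away from zero, so
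\begin{align}
\log g_n(s+t)&=\kappa_n-L(s+p_n(t))+O(\varepsilon_n),&&t\in[0,R-s],\label{eq:p1}\\
\log g_n(\tau_n+t)&=\kappa_n'-L(r+p_n(t))+O(\varepsilon_n),&&t\in[0,s].\nonumber
\end{align}
Comparing the two expressions for $\log g_n(s+\tau_n)$ gives $\kappa_n-\kappa_n'=O(\varepsilon_n)$. Comparing those for $\log g_n(\tau_n+t)$ and using $L'>0$ then gives $s+p_n(t+\delta_n)=r+p_n(t)+O(\varepsilon_n)$, that is,
\begin{equation}\label{eq:p2}
v_n(t)=v_n(t+\delta_n)-v_n(\tau_n)+O(\varepsilon_n),\qquad t\in[0,s].
\end{equation}
Each $p_n$ is Lipschitz continuous on $[s,R]$ with $D^+p_n=g_n/(g\circ p_n)$, so (\ref{eq:p1}) yields
\begin{equation}\label{eq:p3}
\log\big(1+D^+v_n(t)\big)=\kappa_n+L(t+v_n(t))-L(t+v_n(t-s))+O(\varepsilon_n),\qquad t\in[s,R).
\end{equation}
In particular $D^+p_n=e^{\kappa_n+o(1)}$ on $[s,R)$, and integration shows $\kappa_n\to0$.

\emph{Step 2: linearization.} Let $N_n=|\kappa_n|+\max_{[0,R]}|v_n|$, so that $N_n\to0$. We claim that $N_n=O(\varepsilon_n)$. Otherwise $\varepsilon_n/N_n\to0$ along a subsequence, and we may assume that $\kappa_n/N_n\to k$. By (\ref{eq:p3}) the functions $V_n=v_n/N_n$ satisfy
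\begin{equation}\label{eq:p4}
D^+V_n(t)=k+L'(t)\big(V_n(t)-V_n(t-s)\big)+o(1),\qquad t\in[s,R).
\end{equation}
They are thus bounded and uniformly Lipschitz continuous on $[s,R]$, and a further subsequence converges uniformly there. If it converges uniformly on $[t_0,R]$ for some $t_0\in(0,s]$, then by (\ref{eq:p2}) and $\delta_n\to\delta$ it also does so on $[\max\{t_0-\delta/2,0\},R]$. After finitely many steps we obtain uniform convergence on $[0,R]$ to a continuous function $V$ with
\[
V(0)=V(s)=0,\qquad|k|+\max_{[0,R]}|V|=1 .
\]
Passing to the limit in (\ref{eq:p2}) and in the integrated form of (\ref{eq:p4}) shows that $V(t+\delta)-V(t)$ is constant on $[0,s]$, and that $V$ is continuously differentiable on $[s,R]$ with
\begin{equation}\label{eq:p5}
V'(t)-k=L'(t)\big(V(t)-V(t-s)-V(s)\big).
\end{equation}
Since $L'>0$, Lemma \ref{lem:rigid} applies with $(\sigma,\tau)=(s,r)$ and gives $V(t)=kt$ on $[0,r]$. From $V(s)=0$ we get $k=0$. Solving the linear equation (\ref{eq:p5}) successively on intervals of length $s$ then gives $V=0$ on $[0,R]$, a contradiction. This proves the claim.

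\emph{Step 3: conclusion.} For $z\in[\eta,1]$ we have $\varphi_n(z)\le\varphi_n(\eta)\le R$ and $\varphi(z)=p_n(\varphi_n(z))$, so $\varphi_n(z)=\varphi(z)+O(\varepsilon_n)$. Let $\eta\le C(x,y)\le1-\eta$. Then $x,y\ge\eta$, the number $t=\varphi(x)+\varphi(y)$ lies in $[\varphi(1-\eta),\varphi(\eta)]\subset(0,R)$, and $t_n=\varphi_n(x)+\varphi_n(y)=t+O(\varepsilon_n)$. As $\psi$ is locally Lipschitz continuous on $(0,\infty)$,
\[
C_n(x,y)=\psi(p_n(t_n))=C(x,y)+O(\varepsilon_n),
\]
which gives (\ref{eq:lip1}). By (\ref{eq:p1}) and the definition of $\kappa_n$ we also have $\log g_n(z-)=-L(z)+O(\varepsilon_n)$ for $z\in[s,R]$. If $x\le b$, then $\varphi_n(x)$ and $t_n$ lie in $[s,R]$, and (\ref{eq:lip2}) follows from (\ref{eq:kernel}).
\end{proof}

\subsection{Minimum distance estimation}
Suppose that the margins are known, so that we may work on the copula scale, and that the covariate is set to only two values $a<b$. For $x\in\{a,b\}$ we observe the first $n$ terms of an i.i.d.\ sequence with distribution $K_C(x,\cdot)$ and denote their empirical distribution function by $\hat F^x_n$. Put
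\[
\Gamma_n(\tilde C)=\max_{x\in\{a,b\}}\ \sup_{y\in[0,1]}|K_{\tilde C}(x,[0,y])-\hat F^x_n(y)|
\]
and let $\hat C_n$ be any Archimedean copula with $\Gamma_n(\hat C_n)\le\inf_{\Car}\Gamma_n+1/n$. No smoothing parameter is involved.

\begin{Cor}
Let $C\in\Car$ and $0<a<b<1$.
\begin{enumerate}
\item[(i)] If (\ref{eq:A}) holds, then with probability one $\hat C_n\wcc C$, and hence $\hat C_n\to C$ uniformly, $\zeta_1(\hat C_n)\to\zeta_1(C)$ and $\xi(\hat C_n)\to\xi(C)$.
\item[(ii)] Under the assumptions of Theorem \ref{th:lip}, for all $n\in\mathbb N$ and $z>0$ there is an event of probability at least $1-4e^{-2z^2}$ on which the left-hand sides of (\ref{eq:lip1}) and (\ref{eq:lip2}) with $\tilde C=\hat C_n$ are at most $M(2z/\sqrt n+1/n)$, simultaneously for all $(x,y)$ admitted there.
\end{enumerate}
\end{Cor}

\begin{proof}
The triangle inequality gives $d_{a,b}(\hat C_n,C)\le2\Gamma_n(C)+1/n$. Assertion (i) follows from the Glivenko--Cantelli theorem and Theorem \ref{th:main}. The Dvoretzky--Kiefer--Wolfowitz inequality in the form of \cite{Massart}, applied to each of the two samples, gives $\mathbb P(\Gamma_n(C)>z/\sqrt n)\le4e^{-2z^2}$. Assertion (ii) now follows from Theorem \ref{th:lip}.
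\end{proof}

By Theorem \ref{th:ev}, the conclusion of (i) also holds for every $C\in\Cev$ if we minimize over $\Cev$ and use a single value of the covariate. Thus $\zeta_1$ and $\xi$, which are averages over all conditional distributions, can be estimated consistently from one of them in the Extreme Value class and, under (\ref{eq:A}), from two of them in the Archimedean class.

\begin{thebibliography}{99}

\bibitem{AFS} Alsina, C., M.~J. Frank, and B.~Schweizer (2006). \emph{Associative Functions: Triangular Norms and Copulas}. World Scientific.

\bibitem{CS} Charpentier, A. and J.~Segers (2008). Convergence of Archimedean copulas. \emph{Statist. Probab. Lett.} 78, 412--419.

\bibitem{Chatterjee} Chatterjee, S. (2021). A new coefficient of correlation. \emph{J. Amer. Statist. Assoc.} 116, 2009--2022.

\bibitem{DF} Darsow, W.~F. and M.~J. Frank (1983). Associative functions and Abel--Schr\"oder systems. \emph{Publ. Math. Debrecen} 30, 253--272.

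\bibitem{DSS} Dette, H., K.~F. Siburg, and P.~A. Stoimenov (2013). A copula-based non-parametric measure of regression dependence. \emph{Scand. J. Stat.} 40, 21--41.

\bibitem{Dietrich} Dietrich, N.~P. (2026). Archimedean copulas are uniquely determined by their Kendall distribution function in dimension $d\ge4$. arXiv:2611.41064.

\bibitem{DT} Dietrich, N. and W.~Trutschnig (2026). Identifiability, convergence and nonparametric estimation of bivariate Archimax copulas. arXiv:2607.19087.

\bibitem{FST} Fern\'andez S\'anchez, J. and W.~Trutschnig (2015). Singularity aspects of Archimedean copulas. \emph{J. Math. Anal. Appl.} 432, 103--113.

\bibitem{FW} Fine, N.~J. and H.~S. Wilf (1965). Uniqueness theorems for periodic functions. \emph{Proc. Amer. Math. Soc.} 16, 109--114.

\bibitem{GM} Genest, C. and R.~J. MacKay (1986). Copules archim\'ediennes et familles de lois bidimensionnelles dont les marges sont donn\'ees. \emph{Canad. J. Statist.} 14, 145--159.

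\bibitem{GR} Genest, C. and L.-P. Rivest (1993). Statistical inference procedures for bivariate Archimedean copulas. \emph{J. Amer. Statist. Assoc.} 88, 1034--1043.

\bibitem{GL} Gy\H{o}ri, I. and G.~Ladas (1991). \emph{Oscillation Theory of Delay Differential Equations}. Clarendon Press.

\bibitem{Kasper} Kasper, T.~M. (2022). On convergence and singularity of conditional copulas of multivariate Archimedean copulas, and estimating conditional dependence. arXiv:2211.02503.

\bibitem{KDT} Kasper, T.~M., N.~Dietrich, and W.~Trutschnig (2022). On convergence and mass distributions of multivariate Archimedean copulas and their interplay with the Williamson transform. arXiv:2210.11868.

\bibitem{KFT} Kasper, T.~M., S.~Fuchs, and W.~Trutschnig (2021). On weak conditional convergence of bivariate Archimedean and Extreme Value copulas, and consequences to nonparametric estimation. \emph{Bernoulli} 27, 2217--2240. Numbering as in arXiv:2006.07131.

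\bibitem{Massart} Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.

\bibitem{MN} McNeil, A.~J. and J.~Ne\v{s}lehov\'a (2009). Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. \emph{Ann. Statist.} 37, 3059--3097.

\bibitem{NPS} Navara, M., M.~Petr\'{\i}k, and P.~Sarkoci (2010). Explicit formulas for generators of triangular norms. \emph{Publ. Math. Debrecen} 77, 171--191.

\bibitem{Nelsen} Nelsen, R.~B. (2006). \emph{An Introduction to Copulas} (2nd ed.). Springer.

\bibitem{Rock} Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem{SJV} Schwarz, M., G.~Jongbloed, and I.~Van Keilegom (2013). On the identifiability of copulas in bivariate competing risks models. \emph{Canad. J. Statist.} 41, 291--303.

\bibitem{Tedesco} Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

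\bibitem{Tru} Trutschnig, W. (2011). On a strong metric on the space of copulas and its induced dependence measure. \emph{J. Math. Anal. Appl.} 384, 690--705.

\end{thebibliography}

\end{document}
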